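# The best attainable power of equality tests of high-dimensional Gaussian covariance matrices with shared spiked eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two Gaussian classes whose covariance matrices share $k$ unknown eigenpairs and differ on the remaining eigenspace. The class sizes are comparable, $k$ is at most proportional to the total sample size $n$, and the remaining part has effective dimension much larger than $n$. The shared eigenvalues may have any size. We determine the best worst-case asymptotic power at a given Frobenius distance. Not knowing the shared eigenvectors multiplies the signal-to-noise ratio by an explicit constant, the free Fisher information of the limiting spectrum of the dual matrix. No test does better. A new test, which has finite-sample level and uses neither $k$ nor the population eigenvalues, comes arbitrarily close. For $\gamma n$ strong spikes the constant is $(1-\gamma)_+^2$. Thus $o(n)$ spikes cost nothing, and the detection rate is unchanged for every $\gamma<1$, even when the spikes outnumber the observations in each class.

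*Keywords:* Free Fisher information, HDLSS, Maximin power, SSE model, Two-sample test

*MSC:* primary 62H15, secondary 62H25, 60B20

## 1. Introduction

This paper concerns how well two high-dimensional covariance matrices can be distinguished when their spiked eigenspaces agree. For $i=1,2$, let $\mathbf x_{i1},\dots,\mathbf x_{in_i}$ be independent samples from $N_d(\mu_i,\Sigma_i)$, with all parameters unknown. Put $n=n_1+n_2-2$ and $p_i=(n_i-1)/n$. Parameters may depend on $n$, and limits are taken as $n\to\infty$. At a level $\alpha\in(0,1)$, we test
$$H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$
We evaluate the power under the model
$$\Sigma_i=\sum_{s=1}^k\lambda_s\mathbf h_s\mathbf h_s^T+\Sigma_{i\star},\qquad \Sigma_{i\star}\mathbf h_s=0\quad(s\le k;\ i=1,2), \tag{1.2}$$
where the $\mathbf h_s$ are orthonormal. Write $\|\cdot\|$ for the operator norm, and let
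$$\Sigma_\star=p_1\Sigma_{1\star}+p_2\Sigma_{2\star},\quad \delta=\operatorname{tr}(\Sigma_\star^2),\quad \Delta=\|\Sigma_1-\Sigma_2\|_F^2,\quad \ell_s=\lambda_s(n/\delta)^{1/2}.$$
We use three assumptions.

**(A-i)** $p_1$ and $p_2$ are bounded away from zero.

**(A-ii)** $n\|\Sigma_\star\|^2/\delta\to0$.

**(A-iii)** The measure with mass $1/n$ at each of $\ell_1,\dots,\ell_k$ converges weakly on the compact interval $[0,\infty]$ to a finite measure $\nu$.

If the remaining eigenvalues are bounded above and below and $k=O(n)$, then (A-ii) means $d/n\to\infty$. Any sequence with $k=O(n)$ satisfies (A-iii) along a subsequence. No eigenvalue gap is assumed.

Li and Chen (2012) tested (1.1) with an unbiased estimator of $\Delta$. If the $\mathbf h_s$ were known, one could project them out before applying that test. Its signal-to-noise ratio would then be
$$\theta_n=\frac{np_1p_2\Delta}{2\delta},$$
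and its local power would be $\Phi(\theta_n-z_\alpha)+o(1)$. Here $\Phi$ is the standard normal c.d.f. and $\Phi(z_\alpha)=1-\alpha$.

Aoshima and Yata (2018) introduced the strongly spiked eigenvalue (SSE) model, and Ishii, Yata and Aoshima (2019) studied (1.1) under it. The latter authors showed that a shared first eigenpair can conceal $\Sigma_{1\star}-\Sigma_{2\star}$ from the Li–Chen statistic. Their remedy compares the traces and the Frobenius norms of $\Sigma_{1\star}$ and $\Sigma_{2\star}$. This leaves open how much of the concealed difference any test can recover.

Later work combines the Li–Chen statistic with leading eigenvalues (Lam et al., 2025), recalibrates Frobenius tests (Wang, 2026), or transforms the coordinates (Shu and Zhu, 2026). For a known null covariance matrix, Cai and Ma (2013) found the optimal Frobenius rate, and Hansen et al. (2026) found an exact power envelope for dense alternatives. For two-sample *means*, Wang (2027) attained the known-direction power with $o(n^{1/2})$ unknown spikes. To our knowledge, the optimal power for (1.1) under (1.2) has not been determined.

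We show that, under (A-i) to (A-iii), it is $\Phi(\mathcal I\theta-z_\alpha)$ when $\theta_n\to\theta\in(0,\infty)$. The constant $\mathcal I$ is a free Fisher information in the sense of Voiculescu (1993). The same functional governs the Bayes risk of matrix denoising (Maillard et al., 2022; Pourkamali et al., 2023). Here it appears as the efficiency of a test.

Section 2 defines $\mathcal I$ and examines earlier tests. Section 3 gives the bound, and Section 4 gives a test procedure that approaches it. Section 5 concludes. All proofs are in the appendices.

## 2. The efficiency constant and the earlier test statistics

### 2.1. The efficiency constant

Let $\gamma=\nu(\{\infty\})$. If $\gamma\ge1$, put $\rho=0$. If $\gamma<1$, let $\rho$ be the density of total mass $1-\gamma$ whose Stieltjes transform $m(z)=\int(x-z)^{-1}\rho(x)\,dx$ satisfies
$$z=-\frac{1-\gamma}{m}-m+\int_{[0,\infty)}\frac{\ell}{1+\ell m}\,\nu(d\ell),\qquad \operatorname{Im}z>0. \tag{2.1}$$
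Lemma A.2 shows that $\rho$ exists and is unique. Define
$$\mathcal I=\frac{4\pi^2}{3}\int\rho(x)^3\,dx. \tag{2.2}$$

**Proposition 2.1.** *Assume (A-i) to (A-iii).*

(i) *We have $0\le\mathcal I\le1$, and $\mathcal I>0$ if and only if $\gamma<1$.*

(ii) *If $\nu((0,\infty))=0$, then $\mathcal I=(1-\gamma)_+^2$. In particular, $\mathcal I=1$ if $k=o(n)$.*

(iii) *If the $\ell_s$ are uniformly bounded and $\nu_2=\int\ell^2d\nu>0$, then $\mathcal I>1/(1+\nu_2)$.*

**Corollary 2.1.** *Assume (A-i), $d/n\to\infty$ and $k/n\to\gamma<\infty$. Suppose that, for fixed $c,C>0$, all $\lambda_s\ge cd^{1/2}$ and the other $d-k$ eigenvalues of each $\Sigma_i$ lie in $[c,C]$. Then (A-ii) and (A-iii) hold, and $\mathcal I=(1-\gamma)_+^2$.*

### 2.2. Performance of the earlier test statistics

Take $k=1$ and $\lambda_1=d$ in Corollary 2.1, and suppose $\Delta=o(d)$. The power of the modified Li–Chen test of Ishii et al. (2019) tends to $\alpha$, by their (2.12). The guarantee (4.3) for their final test also reduces to $\alpha$, because both ratios that it uses tend to one. The test of Section 4 is consistent in this range as soon as $n\Delta/d\to\infty$.

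In the setting of Proposition 2.1(iii), Theorem 1 of Li and Chen (2012) applies, and $\operatorname{tr}(\Sigma_i^2)\sim(1+\nu_2)\delta$ under local alternatives. Their test therefore has limiting power $\Phi\{\theta/(1+\nu_2)-z_\alpha\}$. It is strictly suboptimal against (1.2) even though no eigenvalue is strongly spiked. The gap is exactly the gap in the free Cramér–Rao inequality.

## 3. A bound for the power of every test

The following bound holds even for a test that knows all the eigenvalues of the null covariance matrix.

**Theorem 3.1.** *Let $\Sigma_0$ be such that the pair $(\Sigma_0,\Sigma_0)$ satisfies (1.2) and (A-i) to (A-iii). Let $\varphi_n$ be tests whose rejection probability is at most $\alpha+o(1)$, uniformly over all means and all $\Sigma_1=\Sigma_2=H\Sigma_0H^T$ with $H$ orthogonal.*

*For every $\theta\in(0,\infty)$, there is a sequence of alternatives (1.2), with the same $\lambda_1,\dots,\lambda_k$ and with $\theta_n\to\theta$, along which*
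$$\limsup\operatorname{Power}(\varphi_n)\le\Phi(\mathcal I\theta-z_\alpha).$$
*The ordered eigenvalues of each $\Sigma_{i\star}$ agree with those of $\Sigma_{0\star}$ up to factors $1+o(1)$, uniformly. In particular, these alternatives satisfy (A-i) to (A-iii) with the same $\nu$.*

To describe the argument, apply a Helmert transformation within each class. This gives a $d\times n$ matrix $Y$, independent of the sample means, with $n_i-1$ independent $N_d(0,\Sigma_i)$ columns from class $i$. Let $S=\operatorname{diag}(s_1,\dots,s_n)$, where $s_j$ equals
$$s_{(1)}=(p_2/p_1)^{1/2}\ \text{ in class 1},\qquad s_{(2)}=-(p_1/p_2)^{1/2}\ \text{ in class 2}.$$
Then $\operatorname{tr}S=0$ and $\operatorname{tr}(S^2)=n$. The normalized dual matrix splits as
$$G=\frac{Y^TY-\operatorname{tr}(\Sigma_\star)I}{(n\delta)^{1/2}}=A+W. \tag{3.1}$$
Here $A=\sum_{s\le k}\ell_s\mathbf v_s\mathbf v_s^T$, with independent $\mathbf v_s\sim N_n(0,I/n)$, comes from the shared eigenspace. The independent matrix $W$ comes from its complement.

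We construct a prior whose log likelihood ratio is asymptotically linear in $\operatorname{tr}(SWSW)$. When the $\mathbf h_s$ are unknown, an invariant test sees only $G$. The best prediction of $W$ from $G$ retains a fraction $\mathcal I$ of $\|W\|_F^2$, and we show that the rest contributes only independent Gaussian noise to $\operatorname{tr}(SWSW)$.

## 4. New test procedure

Let $g_1>\dots>g_n$ be the eigenvalues of $Y^TY$, with orthonormal eigenvectors $U=[\mathbf u_1,\dots,\mathbf u_n]$. For $\eta>0$, put $\chi_\eta(x)=2x/(x^2+\eta^2)$ and
$$\xi_a=\frac1n\sum_{b=1}^n\chi_\eta(g_a-g_b),\qquad \Xi=\sum_{a=1}^n\xi_a\mathbf u_a\mathbf u_a^T,\qquad T=\operatorname{tr}(S\Xi S\Xi). \tag{4.1}$$
Thus each eigenvalue is replaced by a smoothed Hilbert transform of the spectrum. This transform is familiar from rotation-equivariant estimation (Ledoit and Péché, 2011; Bun et al., 2016).

Fix a small $\varepsilon>0$, and let
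$$\hat\eta=\min_a\,(g_a-g_{a+\lceil\varepsilon n\rceil}),\qquad \Psi=\max_{b\le n}\Big|\sum_{a\le b}\mathbf u_a^TS\mathbf u_a\Big|.$$
With $\eta=\hat\eta$ in (4.1), define
$$T_\varepsilon=\frac12\Big(\frac{T}{n^{-1}\sum_a\xi_a^2}-1\Big)\ \text{ if }\Psi\le\log n,\qquad T_\varepsilon=\infty\ \text{ otherwise}.$$
The screen $\Psi$ handles alternatives in which the traces or the Frobenius norms differ appreciably. It is a power enhancement in the sense of Fan et al. (2015).

We calibrate by rotation, as in Langsrud (2005). Keep the $g_a$ fixed and replace $U$ by a Haar orthogonal matrix. Let $c_\alpha$ be the smallest $c\le\infty$ for which the resulting probability of $T_\varepsilon>c$ is at most $\alpha$. We test (1.1) by
$$\text{rejecting }H_0\iff T_\varepsilon>c_\alpha. \tag{4.2}$$

**Theorem 4.1.** *Under $H_0$, the test (4.2) has size at most $\alpha$ for every common covariance matrix of rank at least $n$. If also (A-i) to (A-iii) hold, $\gamma<1$ and $\varepsilon$ is sufficiently small, then $T_\varepsilon\Rightarrow N(0,1)$ and $c_\alpha\to z_\alpha$ in probability.*

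**Theorem 4.2.** *Assume (1.2), (A-i) to (A-iii) and $\gamma<1$. There are $\varepsilon_0>0$ and positive numbers $\mathcal I_\varepsilon$, determined by $\nu$, with $\mathcal I_\varepsilon\to\mathcal I$ as $\varepsilon\to0$, such that the following holds for each $\varepsilon<\varepsilon_0$. If $\theta_n\to\theta\in(0,\infty]$ and $\Delta=o(\delta)$, then*
$$\liminf\operatorname{Power}(T_\varepsilon)\ge\Phi(\mathcal I_\varepsilon\theta-z_\alpha).$$

The condition $\Delta=o(\delta)$ is automatic when $\theta<\infty$. Hence, for given $\nu$ and finite $\theta>0$, the supremum over level-$\alpha$ tests of the worst-case limiting power is exactly $\Phi(\mathcal I\theta-z_\alpha)$. When $\gamma\ge1$, this value is $\alpha$ and a trivial test attains it.

**Remark 4.1.** In Corollary 2.1, take $n_1=n_2$ and $\gamma=3/4$. Each class has fewer observations than there are strong spikes, so one cannot remove $k$ sample components class by class. Nevertheless $\mathcal I=1/16$, and the detection boundary remains $\Delta\asymp d/n$.

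## 5. Conclusion

Under (A-i) to (A-iii), the masking observed by Ishii et al. (2019) can be removed entirely when $k=o(n)$. When $k$ is proportional to $n$, the best attainable efficiency is (2.2), and the test (4.2) approaches it without estimating $k$. The results concern Gaussian data and exactly shared eigenpairs. They do not cover $d\asymp n$, and Theorem 4.2 makes no claim about the distant alternatives with $\Delta\asymp\delta$.

## Appendix A. Properties of the dual matrix

### A.1. Notation and standard facts

We assume (A-i) to (A-iii) and rescale so that $n\delta=1$. Then $\lambda_\star:=\|\Sigma_\star\|=o(1/n)$. The statistic $T_\varepsilon$ is unchanged by a shift or rescaling of the spectrum, so from now on the $g_a$ are the eigenvalues of $G$.

Write $\tau=n^{-1}\operatorname{tr}$, $|M|_q=\{\tau(|M|^q)\}^{1/q}$ and $|M|_\infty=\|M\|$. The symbols $O_L$ and $o_L$ denote bounds in every $L^q$, $q<\infty$. Let $E_{ij}=e_ie_j^T+e_je_i^T$, and let $\partial_{ij}$ be the derivative in the direction $E_{ij}$. We use the Gaussian Poincaré inequality and the following facts.

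**(F1)** If $Z$ is a $d\times n$ standard Gaussian matrix and $M$ is deterministic, then
$$\|Z^TMZ-\operatorname{tr}(M)I\|=O_L(n^{1/2}\|M\|_F+n\|M\|),\qquad \|MZ\|=O_L(\|M\|_F+n^{1/2}\|M\|).$$
These follow from the Hanson–Wright inequality and a net argument (Vershynin, 2018).

**(F2)** Under Haar measure on $SO(n)$, $\operatorname{Var}f\le Cn^{-1}\mathbb E|\nabla f|^2$. If $f$ is $1$-Lipschitz in Frobenius norm, then $P(|f-\mathbb Ef|>x)\le2e^{-cnx^2}$ (Meckes, 2019, Chapter 5). Haar conjugation of a symmetric matrix gives the same law under $O(n)$ and $SO(n)$.

**(F3)** Let $\tilde S=U^TSU$ with $U$ Haar. For fixed $l$, we have $\tau(\tilde SB_1\cdots\tilde SB_l)\to0$ in $L^1$, uniformly over traceless $B_j$ of bounded norm. This is asymptotic freeness (Collins and Śniady, 2006) together with (F2). Note that $S^2-I$ is a bounded multiple of $S$. Thus, for bounded $B,B'$,
$$\tau(\tilde SB)\to0,\qquad \tau(\tilde SB\tilde SB')-\tau(B)\tau(B')\to0.$$

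Under $H_0$, we have $W=Z^T\Sigma_\star Z-\operatorname{tr}(\Sigma_\star)I$, and the law of $(A,W)$ is invariant under orthogonal conjugation. Moreover, $\|W\|=O_L(1)$, $\operatorname{tr}W=O_L(1)$, $\operatorname{tr}(S^2W)=O_L(1)$ and $\tau(W^2)\to1$ in probability.

Put $P_u=e^{\mathrm iuG}$, $c(u)=\tau(P_u)$ and $w(u)=-\mathrm i\operatorname{sgn}(u)e^{-\eta|u|}$. Then
$$\Xi=\int w(u)c(-u)P_u\,du,\qquad P_u'[K]=\mathrm i\int_0^uP_vKP_{u-v}\,dv. \tag{A.1}$$
The matrix $\Xi$ is traceless because $\chi_\eta$ is odd. For fixed $\eta$, $l\le4$ and $q^{-1}=\sum q_j^{-1}\le1$, Hölder's inequality and (A.1) give, uniformly in $G$,
$$|\Xi^{(l)}[K_1,\dots,K_l]|_q\le C\prod_j|K_j|_{q_j},\qquad |T^{(l)}[K_1,\dots,K_l]|\le Cn\prod_j|K_j|_{q_j}. \tag{A.2}$$

### A.2. The spectrum

**Lemma A.1.** *Assume $H_0$. Let $Q(A,W)$ be a smooth matrix function with $\|Q\|\le C(1+\|W\|)$. Suppose its derivative in $W$ is a sum or integral $Q'[K]=\int Q_1KQ_2$, with $\int\|Q_1\|\|Q_2\|\le C(1+\|W\|)$. Then, for fixed $u$,*
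$$\mathbb E\{c(u)\tau(WQ)\}=\mathbb E\Big\{c(u)\int\tau(Q_1)\tau(Q_2)\Big\}+o(1).$$

*Proof.* Gaussian integration by parts gives $\mathbb E\operatorname{tr}(WQ)=\mathbb E\sum_{i,j,l}\Omega_{jl}\partial_{il}Q_{ij}$, where $\Omega=Z^T\Sigma_\star^2Z$. The sum equals
$$\int\{\operatorname{tr}(Q_1)\operatorname{tr}(\Omega Q_2)+\operatorname{tr}(Q_1\Omega Q_2^T)\}.$$
By (F1), $\|n\Omega-I\|=o_L(1)$, which proves the case $u=0$. Since $\partial_{il}c(u)=2\mathrm iu(P_u)_{il}/n$, differentiating the factor $c(u)$ contributes only $O(n^{-2})$. □

**Lemma A.2.** *The density $\rho$ exists and is unique. It is uniformly continuous and at most $1/\pi$. Under $H_0$, the empirical distribution $\hat\mu$ of the $g_a$ converges vaguely in probability to $\rho(x)dx$, and*
$$\lim_{L\to\infty}\limsup_n\ \mathbb E\sup_{|x|>L}\hat\mu([x,x+1])=0. \tag{A.3}$$

*Proof.* Replacing one column of $Y$ changes $G$ by a matrix of rank at most two. The bounded differences inequality and bracketing by quantiles show that $\hat\mu-\mathbb E\hat\mu\to0$ in probability, uniformly over intervals.

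Let $\mathcal R=(G-z)^{-1}$ and $q_s=\mathbf v_s^T(G-\ell_s\mathbf v_s\mathbf v_s^T-z)^{-1}\mathbf v_s$. The Sherman–Morrison formula gives
$$1+z\tau(\mathcal R)-\tau(W\mathcal R)=\frac1n\sum_{s\le k}\frac{\ell_sq_s}{1+\ell_sq_s}. \tag{A.4}$$
The $s$th summand has modulus at most $|q_s|/\operatorname{Im}q_s$. For deterministic $z=z_n$ with fixed imaginary part, concentration of quadratic forms and interlacing give $\max_s|q_s-\mathbb E\tau(\mathcal R)|\to0$ in probability.

If (A.3) failed, there would be a subsequence $z=x_n+\mathrm i$ with $|x_n|\to\infty$ and $\operatorname{Im}\mathbb E\tau(\mathcal R)\ge c>0$. The left side of (A.4) would diverge while the right side stayed $O_p(1)$. This proves (A.3).

Let $\mu$ be a subsequential vague limit of $\mathbb E\hat\mu$, with Stieltjes transform $m$. Suppose $\mu\ne0$. Lemma A.1 gives $\mathbb E\tau(W\mathcal R)\to-m^2$. For fixed $z$, the left side of (A.4) is uniformly integrable, so taking expectations yields (2.1). Letting $z=\mathrm iy$ and $y\to\infty$ gives $\mu(\mathbb R)=1-\gamma$. In particular, $\mu=0$ if $\gamma\ge1$.

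If $\gamma<1$, choose $L$ with $\nu([L,\infty])<1$. Deleting from $G$ the spikes with $\ell_s\ge L$ removes a positive semidefinite matrix of rank at most $(1-c)n$, and leaves a matrix of norm $O_p(1)$. By interlacing, $\mu\ne0$. Equation (2.1) specifies the inverse of $m$ on a truncated cone at zero, so it determines $\mu$.

Regularity follows as in Biane (1997). The imaginary part of (2.1) gives
$$|m|^2+\int_{[0,\infty)}\Big|\frac{\ell m}{1+\ell m}\Big|^2d\nu<1-\gamma.$$
Differentiating (2.1) then gives $\operatorname{Re}(m^2/m')\ge|m|^2-\operatorname{Re}(m^2)=2(\operatorname{Im}m)^2$. Hence $|m|\le1$ and $(\operatorname{Im}m)^2|m'|\le1/2$. So $\mu$ has a density $\rho\le1/\pi$, and $\rho^3$ is Lipschitz. □

We record two consequences. First, define
$$\hat V=\tau(\Xi^2),\qquad \hat J=\mathrm i\int w(u)c(-u)\int_0^uc(v)c(u-v)\,dv\,du.$$
Equivalently, $\hat J$ is the average of $\{\chi_\eta(x-x'')-\chi_\eta(x'-x'')\}/(x-x')$ over triples of eigenvalues. Both quantities average a bounded continuous function of three eigenvalues that vanishes as their diameter grows. Let
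$$f_\eta=\chi_\eta*\rho,\qquad f(x)=2\,\mathrm{p.v.}\!\int\frac{\rho(y)}{x-y}\,dy.$$
By Lemma A.2, in probability under $H_0$,
$$\hat V\to V_\eta=\int f_\eta^2\rho,\qquad \hat J\to J_\eta=\int f_\eta f\rho. \tag{A.5}$$
As $\eta\to0$, $f_\eta\to f$ in $L^2$. The boundary value of $m$ is $-f/2+\mathrm i\pi\rho$, and $\int m^3dx=0$ by Cauchy's theorem. Taking imaginary parts gives
$$\lim_{\eta\to0}V_\eta=\lim_{\eta\to0}J_\eta=\int f^2\rho=\mathcal I. \tag{A.6}$$

Second, suppose $\gamma<1$. The function $h\mapsto\sup_x\int_x^{x+h}\rho$ is continuous. It is strictly increasing near zero, because $\rho$ is positive at the endpoints of a short maximizing interval. For small $\varepsilon$, it therefore equals $\varepsilon$ at a unique $\eta_\varepsilon>0$. Lemma A.2 gives, under $H_0$,
$$\hat\eta\to\eta_\varepsilon\ \text{ in probability},\qquad \lim_{\varepsilon\to0}\eta_\varepsilon=0. \tag{A.7}$$

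### A.3. The eigenvectors

The next proof uses time averaging, as in the quantum ergodicity theorem of Shnirelman (1974). Much finer estimates are known for bounded deformations of Wigner matrices (Cipolloni et al., 2023). Here $W$ has dependent entries and $A$ may be unbounded.

**Lemma A.3.** *Under $H_0$,*
$$\lim_{\eta\to0}\limsup_n\ \mathbb E\,\frac1n\sum_a(\mathbf u_a^TW\mathbf u_a-\xi_a)^2=0.$$

*Proof.* Lemma A.1 with $Q=P_u$ gives $\mathbb E\tau(W\Xi)=\mathbb E\hat J+o(1)$. With $Q=P_uWP_{-u}$, it gives
$$\mathbb E\tau(WP_uWP_{-u})=\mathbb E\Big[|c(u)|^2+\mathrm i\int_0^u\{c(v)\tau(WP_{-v})-c(-v)\tau(WP_v)\}\,dv\Big]+o(1).$$
The errors are polynomially bounded in $u$, so we may integrate against $\eta e^{-\eta u}du$ on $(0,\infty)$. With $N_{ab}=\eta^2/\{\eta^2+(g_a-g_b)^2\}$, we obtain
$$\mathbb E\,\frac1n\sum_{a,b}N_{ab}(\mathbf u_a^TW\mathbf u_b)^2=\mathbb E\,\frac1{n^2}\sum_{a,b}N_{ab}+\mathbb E\tau(W\Xi)+o(1).$$
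By Lemma A.2, the first term on the right has limit at most $\eta$. Keep only $a=b$ on the left and expand the square in the statement. Its limit superior is at most $\eta+V_\eta-J_\eta$, which tends to zero by (A.6). □

The following lemma is an instance of real second-order freeness (Mingo and Popa, 2013). We include a direct proof.

**Lemma A.4.** *Let $U$ be Haar and $\zeta(B)=\{\operatorname{tr}(\tilde SB\tilde SB)-\tau(B^2)\}/2$. Fix $l$. Uniformly over traceless symmetric $B_1,\dots,B_l$ of bounded norm, $\mathbb E|\zeta(B_j)|=O(1)$, and the bounded Lipschitz distance between the law of $(\zeta(B_j))_{j\le l}$ and the centred normal law with covariances $\{\tau(B_jB_{j'})\}^2$ tends to zero.*

*Proof.* Let $X$ range over $e_ae_b^T-e_be_a^T$, $a<b$, and let $\nabla_X\tilde S=[\tilde S,X]$. Put $F=\operatorname{tr}(\tilde SB\tilde SB)$. From $\sum_XXMX=M^T-\operatorname{tr}(M)I$, we get
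$$\sum_X\nabla_X^2F=-4(n+1)F+4\operatorname{tr}(\tilde S^2B^2)-4\{\operatorname{tr}(\tilde SB)\}^2.$$
By (F2) and (F3), $\sum_X\nabla_X^2\zeta(B)=-4(n+1)\{\zeta(B)+o(1)\}$, with the error in $L^1$.

Next, with $K_j=[B_j\tilde SB_j,\tilde S]$,
$$\sum_X\nabla_X\zeta(B_j)\nabla_X\zeta(B_{j'})=2n\,\tau(K_jK_{j'}^T)=4n\big[\{\tau(B_jB_{j'})\}^2+o(1)\big].$$
Indeed, two of the four products in $K_jK_{j'}^T$ alternate and vanish by (F3). In each of the others, centring $\tilde S^2$ and the products of $B_j$ and $B_{j'}$ leaves $\{\tau(B_jB_{j'})\}^2$.

Let $\zeta$ be a linear combination of the $\zeta(B_j)$, and let $\sigma^2$ be its claimed variance. Integration by parts on the group gives $\frac{d}{du}\mathbb Ee^{\mathrm iu\zeta}=-u\sigma^2\mathbb Ee^{\mathrm iu\zeta}+o(1)$, locally uniformly in $u$. This proves the normal approximation. The first identity also gives $\mathbb E\zeta(B)=o(1)$, and (F2) bounds the variance. □

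## Appendix B. Proofs

### Proof of Theorem 3.1

*Step 1: the prior.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma_{0\star}$, and work in the corresponding eigenbasis. Put $\Lambda=\operatorname{diag}(\sigma_a)$ and $\kappa_a=\sum_{b<a}\sigma_b$. The ordering gives
$$\sigma_a\kappa_a\le1/n,\qquad a\sigma_a^2\le1/n.$$
Let $\Gamma$ be strictly lower triangular, with independent entries $\Gamma_{ab}\sim N(0,2\theta\sigma_a^2)$ for $b<a$. Define
$$\Sigma_{i\star}=(I-s_{(i)}\Gamma)^{-1}\operatorname{diag}\{\sigma_a(1-2\theta s_{(i)}^2\sigma_a\kappa_a)\}\,(I-s_{(i)}\Gamma^T)^{-1}.$$

For independent centred entries, Latała (2005) proved that
$$\mathbb E\|\Gamma\|\le C\Big\{\max_a\Big(\sum_b\mathbb E\Gamma_{ab}^2\Big)^{1/2}+\max_b\Big(\sum_a\mathbb E\Gamma_{ab}^2\Big)^{1/2}+\Big(\sum_{a,b}\mathbb E\Gamma_{ab}^4\Big)^{1/4}\Big\}.$$
Thus $\|\Gamma\|=O_p(n^{-1/2})$. The eigenvalues of $\Sigma_{i\star}$ are therefore $\sigma_a\{1+O_p(n^{-1/2})\}$, uniformly in $a$. In Frobenius norm,
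$$\Sigma_{i\star}=\Lambda+s_{(i)}(\Gamma\Lambda+\Lambda\Gamma^T)+O_p(n^{-3/2}).$$
By (A-ii) and Chebyshev's inequality, $n^2\|\Gamma\Lambda+\Lambda\Gamma^T\|_F^2\to2\theta$ in probability. Hence $\theta_n\to\theta$ in probability. The properties required by the theorem thus hold uniformly on an event of prior probability $1-o(1)$. Conditioning on this event changes the average power by $o(1)$.

Rotate both covariance matrices by one Haar matrix $H$. Then draw $\mu_i\sim N_d(0,(b_nI-\Sigma_i)/n_i)$, where $b_n$ exceeds all their eigenvalues. Do the same under $H_0$. Under both hypotheses, the sample means now have the same law and are independent of $Y$.

Averaging $\varphi_n$ over the sample means and $H$ gives a test $\bar\varphi(G)$ with $\mathbb E\bar\varphi\le\alpha+o(1)$. Expectations in the rest of this proof are under $H_0$. It suffices to bound $\mathbb E(\bar\varphi L)$, where $L$ is the likelihood ratio of the unconditioned $\Gamma$-mixture before rotation.

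*Step 2: the likelihood ratio.* Write the row of $Y$ belonging to $\sigma_a$ as $\sigma_a^{1/2}\mathbf y_a^T$, and put
$$C_a=\mathbf y_a\mathbf y_a^T-I,\qquad W_a=\sum_{b<a}\sigma_bC_b,\qquad M_a=2\theta\sigma_aSW_aS.$$
The prior regresses each row on the preceding rows. Integrating out the $a$th row of $\Gamma$ shows that, under the mixture, $\mathbf y_a$ given its predecessors is exactly $N_n(0,I+M_a)$. With $\tilde M_a=M_a(I+M_a)^{-1}$, it follows that
$$\log L=\frac12\sum_a\operatorname{tr}(\tilde M_aC_a)+\frac12\sum_a\{\operatorname{tr}\tilde M_a-\log\det(I+M_a)\}. \tag{B.1}$$

Doob's inequality and (F1) give $\max_a\|M_a\|=O_p(\lambda_\star)=o_p(1)$. The variable $\|SW_aS\|_F^2$ has mean $\{n^2+\operatorname{tr}(S^4)\}\sum_{b<a}\sigma_b^2$. Its variance is $O(1)$ uniformly in $a$, by the Poincaré inequality and (F1). Hence $\sum_a\|M_a\|_F^2\to2\theta^2$ in probability, and the second term of (B.1) tends to $-\theta^2/2$.

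Replacing $\tilde M_a$ by $M_a$ in the first term changes it by a martingale with predictable variation $o_p(1)$. Moreover,
$$\sum_a\operatorname{tr}(M_aC_a)=\theta\Big\{\operatorname{tr}(SWSW)-\sum_a\sigma_a^2\operatorname{tr}(SC_aSC_a)\Big\}.$$
The variables $\operatorname{tr}(SC_aSC_a)$ are independent, with mean $n$ and variance $O(n^2)$. So the last sum tends to $1$.

Choose the signs of the $\mathbf u_a$ at random, and put $B'=U^T\{W-\tau(W)I\}U$. We have shown that
$$\log L=\theta\zeta(B')-\theta^2/2+o_p(1).$$
By orthogonal invariance, $U$ is Haar and independent of $(g,B')$, where $g=(g_a)$. Lemma A.4 gives $\zeta(B')\Rightarrow N(0,1)$. Both $L$ and its weak limit have mean one, so $L$ is uniformly integrable. Up to an error that vanishes as $b\to\infty$, we may therefore replace $L$ by $h(\zeta(B'))$, where $h(x)=\min(e^{\theta x-\theta^2/2},b)$.

*Step 3: conditioning on $G$.* Let $B''$ be a conditionally independent copy of $B'$ given $g$, with $U$ independent of $(g,B',B'')$. Put $B_0=\operatorname{diag}(\xi_a)$. The conditional law of $B'$ is invariant under conjugation by diagonal sign matrices. Therefore
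$$\mathbb E\Big(\frac1n\sum_{a\ne b}B'_{ab}B''_{ab}\Big)^2=\frac2{n^2}\mathbb E\sum_{a\ne b}(B'_{ab}B''_{ab})^2\le\frac2n\mathbb E(\|B'\|^2\|B''\|^2)\to0.$$
Lemma A.3 controls the diagonal entries. Letting $n\to\infty$ and then $\eta\to0$, we find that $\tau(B'B'')$, $\tau(B'B_0)$, $\tau(B''B_0)$ and $\tau(B_0^2)$ all tend to $\mathcal I$ in probability. Since $\tau(B'^2)\to1$, this also shows that $\mathcal I\le1$.

In the same iterated limit, Lemma A.4 gives
$$(\zeta(B_0),\zeta(B'),\zeta(B''))\Rightarrow(\mathcal IN,\ \mathcal IN+N',\ \mathcal IN+N''),$$
where $N\sim N(0,1)$ and $N',N''\sim N(0,1-\mathcal I^2)$ are independent. Let $\bar h(x)=\mathbb Eh(x+N')$, so that $\bar h(x)\le e^{\theta x-\mathcal I^2\theta^2/2}$. Then
$$\mathbb E\big[\mathbb E\{h(\zeta(B'))\mid g,U\}-\bar h(\zeta(B_0))\big]^2=\mathbb E\prod_{B\in\{B',B''\}}\{h(\zeta(B))-\bar h(\zeta(B_0))\}\to0.$$
The test $\bar\varphi$ is a function of $(g,U)$, and $\bar\varphi\bar h\le c\bar\varphi+(\bar h-c)_+$ for every $c>0$. Hence
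$$\limsup\mathbb E(\bar\varphi L)\le c\alpha+\mathbb E(e^{\mathcal I\theta N-\mathcal I^2\theta^2/2}-c)_+.$$
For $c=e^{\mathcal I\theta z_\alpha-\mathcal I^2\theta^2/2}$, the right side is $\Phi(\mathcal I\theta-z_\alpha)$. For each $n$, some alternative in the conditioned prior has power no greater than the average. □

### Proof of Theorem 4.1

Under $H_0$, the $g_a$ are almost surely distinct, and $U$ with random signs is Haar and independent of them. This proves the size bound.

Each partial sum in $\Psi$ has mean zero and is $O(n^{1/2})$-Lipschitz in $U$. By (F2), $P(\Psi>\log n)\le2ne^{-c\log^2n}\to0$. For small $\varepsilon$, (A.5) to (A.7) show that $\|\Xi\|\le1/\hat\eta=O_p(1)$ and $\hat V\to V_{\eta_\varepsilon}>0$. Now apply Lemma A.4 conditionally on $g$. □

### Proof of Theorem 4.2

Put $D=(p_1p_2)^{1/2}(\Sigma_1-\Sigma_2)$, so that $\Sigma_{i\star}=\Sigma_\star+s_{(i)}D$. Let
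$$\omega=\|D\|_F,\qquad r=n^{1/2}\omega,\qquad \beta_1=\operatorname{tr}D,\qquad\beta_2=n\operatorname{tr}(D\Sigma_\star).$$
Then $n^2\omega^2=2\theta_n$, $cn^{-1/2}\le r=o(1)$ and $|\beta_2|\le r$. Passing to subsequences, we may assume that $(|\beta_1|+|\beta_2|)/r$ either tends to zero or is bounded away from zero. Step 1 serves both cases. Steps 2 to 4 treat the first, and Step 5 treats the second.

*Step 1: interpolation.* For $t\in[0,1]$, let $\Sigma_{j,t}=\Sigma_\star+ts_jD$. Let $Y_t$ have columns $\Sigma_{j,t}^{1/2}\mathbf z_j$, where $Z=[\mathbf z_1,\dots,\mathbf z_n]$ is standard Gaussian. For a deterministic $\beta=o(1)$, put
$$G_t=A+Y_t^TY_t-\operatorname{tr}(\Sigma_\star)I+t(\beta-\beta_1)S.$$
Then $G_0$ has the null law. When $\beta=\beta_1$, $G_1$ is the observed matrix $G$.

In the Schatten 4-norm, $\|M^{1/2}-M'^{1/2}\|_4^2\le\|M-M'\|_F$ for positive semidefinite $M,M'$ (Bhatia, 1997, Theorem X.1.3). Thus $\Sigma_{j,t}^{1/2}\Sigma_{l,t}^{1/2}-\Sigma_\star$ has Frobenius norm $O(r^{1/2}n^{-1/2})$. Its operator norm is $O(\lambda_\star)$. Applying (F1) to the class blocks gives, uniformly in $t$ and $j$,
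$$\|G_t-G_0\|=o_L(1),\quad \|\Sigma_{j,t}^{1/2}Y_t-\Sigma_\star Z\|=o_L(n^{-1/2}),\quad\|\Sigma_\star Z\|=O_L(n^{-1/2}). \tag{B.2}$$

Let $R=Y_t^TDY_t$ and $R_2=Y_t^TD^2Y_t$. The matrix $R$ has mean $\beta_2I/n+t\omega^2S$, and its entries are Gaussian quadratic forms with variance $O(\lambda_\star^2\omega^2)$. Hence
$$\|R-\beta_2I/n\|_F=o_L(\omega),\qquad \mathbb E\operatorname{tr}R_2=O(n\lambda_\star\omega^2)=o(\omega^2). \tag{B.3}$$

Let $\mathbb E_A$ denote expectation given the eigenvalues of $A$. Write $\partial=(\partial_{ij})$, with derivatives acting only on the function $F$ below. Gaussian interpolation gives
$$\frac{d}{dt}\mathbb E_AF(G_t)=\mathbb E_A\mathcal LF,\qquad \mathcal L=\tfrac12\{\beta\operatorname{tr}(S\partial)+\operatorname{tr}(R\,\partial S\partial)\}, \tag{B.4}$$
$$\frac{d^2}{dt^2}\mathbb E_AF(G_t)=\mathbb E_A\big\{\mathcal L^2+\operatorname{tr}(R_2\,\partial S\partial S\partial)+\tfrac12\omega^2\operatorname{tr}(S\partial S\partial)\big\}F. \tag{B.5}$$

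To verify these identities, diagonalize $D=\operatorname{diag}(d_a)$ and let $\mathbf y_a^T$ be the rows of $Y_t$. The covariance derivative acts as $\frac12\sum_ad_a\nabla_{\mathbf y_a}^TS\nabla_{\mathbf y_a}$, and the drift replaces $\beta_1$ by $\beta$. As these are identities of differential operators, it suffices to take $F=\exp\{\operatorname{tr}(KG)/2\}$ with $K$ symmetric, for which $\partial$ becomes $K$. One application multiplies $F$ by $\frac12\{\beta\operatorname{tr}(SK)+\sum_ad_a\mathbf y_a^TKSK\mathbf y_a\}$. The product rule then gives (B.5).

We also use a representation of the second-order operator. If $N$ is an independent $n\times n$ standard Gaussian matrix and $M^{\rm s}=M+M^T$, then
$$\operatorname{tr}(R\,\partial S\partial)F=\mathbb E_NF''[(SN)^{\rm s},(NR)^{\rm s}]. \tag{B.6}$$
Given $R$, the first direction has operator norm $O_L(n^{1/2})$, and the second has $|\cdot|_2$-norm $O_L(\|R\|_F)$.

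*Step 2: the mean of $T$.* Suppose $|\beta_1|+|\beta_2|=o(r)$, and take $\beta=\beta_1$. Then $\|R\|_F=o_L(\omega)$. Fix $\eta$ and put $\psi(t)=\mathbb E_AT(G_t)$.

Write $\mathcal L=\sum_ls_l\mathcal L_l$, where $2\mathcal L_l=\beta\partial_{ll}+\sum_{a,b}R_{ab}\partial_{la}\partial_{lb}$. Then
$$\psi'(0)=\sum_{i,j,l}s_is_js_l\,\mathbb E_A\mathcal L_l(\Xi_{ij}^2).$$
At $t=0$ the columns are exchangeable, so each expectation depends only on which of $i,j,l$ coincide. Since $\sum s_i=0$, the sum of $s_is_js_l$ over each such pattern is a fixed multiple of $\sum s_i^3=O(n)$.

By (A.2), $\sum_a(\partial_{la}\Xi_{ij})^2\le C$. Using also the spectral decomposition of $R$, we get
$$|\mathcal L_l(\Xi_{ij}^2)|\le C|\Xi_{ij}|(|\beta|+n^{1/2}\|R\|_F)+C\|R\|.$$
The matrix $\Xi(G_0)$ is bounded, traceless and orthogonally invariant, so $\mathbb E_A\Xi_{ij}^2\le C/n$. Each expectation is therefore $o(\omega)$, and $\psi'(0)=o(n\omega)=o(\theta_n)$.

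We turn to the three terms of (B.5). By (A.2) and two uses of (B.6),
$$\mathbb E_A|\mathcal L^2T|\le Cn\,\mathbb E(|\beta|+n^{1/2}\|R\|_F)^2=o(\theta_n).$$
If $R_2$ is a rank-one projection, the second term is a sum of $n^2$ third derivatives in bounded directions of rank at most two. Each is $O(1)$ by (A.2). By linearity, the second term is in general at most $Cn^2\mathbb E\operatorname{tr}R_2=o(\theta_n)$.

The third term is $\theta_n\mathbb E_A\mathcal M(G_t)$, where $\mathcal M=n^{-2}\sum_{i,j}s_is_j\partial_{ij}^2T$. By (A.2), $\mathcal M$ is bounded and Lipschitz in operator norm. By (B.2), we may evaluate it at $G_0$. Use
$$T=\iint w(u)w(u')c(-u)c(-u')\operatorname{tr}(SP_uSP_{u'})\,du\,du'$$
and the identity, valid for bounded $Q_1,Q_2$,
$$n^{-2}\sum_{i,j}s_is_j\operatorname{tr}(Q_1E_{ij}Q_2E_{ij})=2\tau(SQ_1)\tau(SQ_2)+O(1/n).$$
There are three kinds of terms in $\mathcal M$.

- If the two derivatives fall in different traces, counting each $c$ as a trace, the contribution is $O(1/n)$.
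- If both fall on the same exponential, the identity produces a factor $\tau(SP_v)$, which vanishes by (F3).
- If one falls on $P_u$ and the other on $P_{u'}$, the trace is replaced, up to $O(1/n)$, by
$$4\mathrm i^2\int_0^u\!\!\int_0^{u'}\tau(SP_{u'-v'}SP_v)\,\tau(SP_{u-v}SP_{v'})\,dv'\,dv.$$

By (F3), the last integrand is $c(u'-v')c(v)c(u-v)c(v')+o(1)$. Thus $\mathbb E_A\mathcal M(G_0)=4\mathbb E_A\hat J^2+o(1)$. Taylor's formula yields
$$\mathbb E_A\{T(G_1)-T(G_0)\}=2\theta_n\{\mathbb E_A\hat J(G_0)^2+o(1)\}. \tag{B.7}$$

*Step 3: the variance.* By (A.2), the gradient of $T$ in its matrix argument satisfies
$$\|\nabla T\|_F\le Cn^{1/2},\qquad\|\nabla T(G_1)-\nabla T(G_0)\|_F\le Cn^{1/2}\|G_1-G_0\|.$$
The gradient of $T(G_t)$ in $\mathbf z_j$ is $2\Sigma_{j,t}^{1/2}Y_t\nabla T(G_t)e_j$. Summing within each class and using (B.2), we see that the gradient of $T(G_1)-T(G_0)$ in $Z$ has norm $o_L(1)$.

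Given its eigenvalues, $A$ is a Haar conjugate of a diagonal matrix. The derivative of $T(G_t)$ under a rotation of $A$ with antisymmetric generator $X$ is
$$T'[[X,A]]=2\operatorname{tr}(S[X,\Xi]S\Xi)-T'[[X,G_t-A]],$$
by the equivariance of $\Xi$. Since $\|G_t-A\|=O_L(1)$, the difference between $t=1$ and $t=0$ is $o_L(n^{1/2})\|X\|_F$, uniformly in $X$. The two Poincaré inequalities now give $\operatorname{Var}_A\{T(G_1)-T(G_0)\}=o(1)$. With (B.7) and (A.5),
$$T(G_1)=T(G_0)+2\theta_n\{J_\eta^2+o_p(1)\}. \tag{B.8}$$

*Step 4: the estimated bandwidth.* By (B.2), the limits (A.5) and (A.7) hold also for $G_1$. Steps 2 and 3 apply equally to the odd weights $w\pm\partial_\eta w$, uniformly for $\eta$ in compact subsets of $(0,\infty)$. Together with Lemma A.4, they bound $\mathbb E|T(G_1)|$ by $C\theta_n$ for these weights. Since $T$ is quadratic in $w$, polarization gives $\mathbb E|\partial_\eta T(G_1)|\le C\theta_n$.

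Integrate this bound over a shrinking interval around $\eta_\varepsilon$ that contains $\hat\eta$ with probability tending to one. It follows that replacing $\hat\eta$ by $\eta_\varepsilon$ changes $T(G_1)$ by $o_p(\theta_n)$. Put $\mathcal I_\varepsilon=J_{\eta_\varepsilon}^2/V_{\eta_\varepsilon}$. By (B.8) and Lemma A.4,
$$T_\varepsilon\ge\zeta_n+\theta_n\{\mathcal I_\varepsilon+o_p(1)\},\qquad\zeta_n\Rightarrow N(0,1).$$
As in Theorem 4.1, $c_\alpha\to z_\alpha$. Also $\mathcal I_\varepsilon\to\mathcal I$ by (A.6) and (A.7). This proves the theorem in the first case.

*Step 5: the screen.* Suppose $|\beta_1|+|\beta_2|\ge cr$. Let $F(G)=\tau\{S\phi(G)\}$, where $\phi(x)$ is $(x-z)^{-1}$ or $\arctan x$. In both cases $\phi'$ has an exponentially decaying Fourier transform, so $nF$ satisfies the derivative bounds for $T$ in (A.2).

We have $\mathbb E_AF(G_0)=0$, and the gradient bounds of Step 3 give $\operatorname{Var}_AF(G_1)=O(n^{-2})=o(r^2)$. By (B.2) to (B.4) and (B.6), for any $\beta=o(1)$,
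$$F(G_1)=\mathbb E_A\Big\{\beta F'[S]+\frac{\beta_2}{2n}\sum_{i,j}s_i\partial_{ij}^2F\Big\}(G_0)+o_p(|\beta|+r). \tag{B.9}$$
Passing to a further subsequence leaves two possibilities.

First, suppose $(\beta_1,\beta_2)/r$ has a finite nonzero limit. Take $\beta=\beta_1$, $\phi(x)=(x-z)^{-1}$ and $\mathcal R=(G_0-z)^{-1}$. Then $F'[S]=-\tau(S\mathcal RS\mathcal R)$, and
$$\sum_{i,j}s_iE_{ij}\mathcal RE_{ij}=S\operatorname{tr}\mathcal R+\operatorname{tr}(S\mathcal R)I+S\mathcal R+\mathcal RS.$$
By (F3) and (B.9), $F(G)=-\beta_1m(z)^2+\beta_2m(z)^3+o_p(r)$. Since $m$ is nonconstant, some fixed $z$ gives $|F(G)|\ge c'r$ with probability tending to one.

Second, suppose $\beta_1/r\to\infty$; the case $-\infty$ is symmetric. Take $\phi=\arctan$, and choose $\beta\le\beta_1$ with $\beta\to0$ and $\beta/r\to\infty$. For every symmetric argument,
$$F'[S]=\frac1n\sum_{a,b}(\mathbf u_a^TS\mathbf u_b)^2\,\frac{\phi(g_a)-\phi(g_b)}{g_a-g_b}\ge0,$$
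with $\phi'$ used at coincident points. At $G_0$, its $\mathbb E_A$-expectation is bounded away from zero in probability. Indeed, $\mathbb E\{(\mathbf u_a^TS\mathbf u_b)^2\mid g\}\ge c/n$, and a positive fraction of the $g_a$ lies in a fixed interval. Since $G=G_1+(\beta_1-\beta)S$, monotonicity and (B.9) give $F(G)\ge F(G_1)\ge c'r$ with probability tending to one.

Summation by parts gives $n|F(G)|\le\Psi\int|\phi'|$. In both cases, therefore, $\Psi\ge c''n^{1/2}$ and $T_\varepsilon=\infty$ with probability tending to one. Since $c_\alpha<\infty$ for large $n$, the power tends to one. □

### Proofs of Proposition 2.1 and Corollary 2.1

The bound $\mathcal I\le1$ was obtained in Step 3 of the proof of Theorem 3.1. The rest of (i) follows from the mass of $\rho$.

In (ii), for $\gamma<1$, equation (2.1) gives $\rho(x)=(2\pi)^{-1}\{4(1-\gamma)-x^2\}_+^{1/2}$. Integration gives $\mathcal I=(1-\gamma)^2$.

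In (iii), put $\nu_j=\int\ell^jd\nu$. Near $m=0$, (2.1) reads
$$z=-1/m+\nu_1-(1+\nu_2)m+\nu_3m^2+O(m^3).$$
So $\rho$ has compact support, mean $\nu_1$ and variance $1+\nu_2$. Symmetrization gives $\int(x-\nu_1)f\rho=1$, and the Cauchy–Schwarz inequality gives $(1+\nu_2)\mathcal I\ge1$. This is Voiculescu's free Cramér–Rao inequality.

Equality would force $f=(x-\nu_1)/(1+\nu_2)$ almost everywhere with respect to $\rho$. Since $\int f\rho/(x-z)\,dx=-m^2$, we would get $z=-1/m+\nu_1-(1+\nu_2)m$, contradicting $\nu_3>0$.

In Corollary 2.1, $\delta\asymp d$ and $\ell_s\ge c'n^{1/2}$. Hence (A-ii) holds and $\nu$ is the mass $\gamma$ at infinity. Part (ii) applies. □
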